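# DEEP POINTS WITHOUT CONVEXITY: CENTERPOINT AND TVERBERG THEOREMS FOR ANALYTIC MODELS

Claude

*Autonomous unpublished manuscript*

Deep fits are shown to exist, without any convexity, in every model with a real-analytic criterial function, a compact subanalytic parameter space and a compact sample space. There is a constant $c>0$, depending on the model and not made explicit, such that every sample of size $n$ contains at least $cn$ disjoint groups whose suitably weighted criteria have a common global minimizer. Consequently, every distribution admits a fit of global depth at least $c$. Both statements fail for infinitely differentiable criteria. For orthogonal regression in $\mathbb R^p$, with arbitrary data, the global depth that can be guaranteed is shown to lie between $(1-2^{-1/2})/(p+1)$ and $1/(p+1)$.

## 1. Introduction and outline.

Building on Tukey (1975) and Rousseeuw and Hubert (1999), Mizera (2002) defined depth for any model in which each observation judges a fit by a criterial function. The global depth of a fit is the smallest proportion of the data that must be removed before some competitor becomes strictly better for all remaining observations. The notion is useful in a given model only if deep fits exist there, whatever the data. This is the centerpoint problem.

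The known solutions depend on convex or linear structure. For location, the solution is due to Rado (1946), and it was strengthened by the partition theorem of Tverberg (1966). For linear regression, it was obtained by Amenta, Bern, Eppstein and Teng (2000) and Mizera (2002); the partition version is in Schnider and Soberón (2023). Greenberg (1979) treated convex criteria in the language of voting, and Jiang, Chang and Mostajeran (2026) treated Busemann functions on Hadamard manifolds. Criteria that span a finite-dimensional linear space reduce to location, by a device found in Caplin and Nalebuff (1991).

Nonlinear regression, mixture likelihoods and neural networks generally have none of these structures. Mizera (2002) included nonlinear and orthogonal regression among his examples, but gave no centerpoint theorem for them. His topological method concerns tangent depth, a first-order relaxation of global depth. Without convexity, this relaxation loses much: She, Tang and Liu (2021) observed that it can give the same value to the most and the least informative principal subspace. We know of no general existence theorem for global depth beyond the settings just listed.

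We prove that on compact domains analyticity is enough. In fact, every sample contains a linear number of disjoint groups of bounded size which, suitably weighted, yield exactly the same global minimizer. This fit remains an exact weighted M-estimate after the removal of any sufficiently small proportion of the data, a proportion that does not depend on the sample. The criteria may have many local minima and may span an infinite-dimensional space. Analyticity cannot be replaced by smoothness: there is a compact $C^\infty$ model in which, for every $n$, some sample of size $n$ has no fit of depth above $1/n$.

The general constant is not explicit, and we show that it cannot be bounded below in terms of the number of parameters. For orthogonal regression, we obtain an explicit constant of the optimal order, with no compactness assumption.

The proof of the main theorem has two parts. In the first, Weierstrass division allows us to rescale the criteria and sort them into boundedly many classes of nearly interchangeable ones. In the second, a bound on total curvature produces a fit whose optimality survives, after an adjustment of the weights, the replacement of the classes by representatives.

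Several ingredients have precedents. The induction by Cramer's rule and division is that of Hermann (1926) and of Oka's coherence theorem; see also Aschenbrenner (2004). Division is made uniform by a decomposition used by Denef and van den Dries (1988) and Françoise and Yomdin (1997). The rescaling is a nonlinear relative of that of Forster (2002), which was applied to location centerpoints by Cherapanamjeri (2024) and Dutta and Dutta (2026). It uses the sensitivities of Langberg and Schulman (2010) and the peeling argument of Varadarajan and Xiao (2012). The curvature step is in the spirit of Chern and Lashof (1957), and may be viewed as a uniform counterpart of the genericity results of Bolte, Daniilidis and Lewis (2011).

Section 2 gives the definitions and examples. The existence theorems and the counterexamples are stated in Section 3, and their consequences for contaminated data in Section 4. All proofs are in Section 5.

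## 2. Depth and weighted fits.

**2.1. *Preliminaries.*** A model consists of a parameter space $\Theta$, a sample space $\mathsf Z$ and a continuous function $F$ on $\Theta\times\mathsf Z$. Both spaces are nonempty subsets of Euclidean spaces. The criterial function of an observation $z$ is $F_z=F(\cdot,z)$, and smaller values mean a better fit. Probabilities are Borel. A sample $z_1,\dots,z_n$ may contain repetitions, and is identified with its empirical distribution. The Euclidean norm is $|\cdot|$.

**2.2. *Global and mixed depth.*** The global depth of $\vartheta\in\Theta$ with respect to a probability $P$ is

$$d_{\rm G}(\vartheta,P)=\inf_{\vartheta'\in\Theta}P\{z:F_z(\vartheta')\ge F_z(\vartheta)\}.$$

For samples, this is definition (1) of Mizera (2002). His Theorems 2.1 and 2.3 show that, for differentiable criteria on a manifold without boundary, it is at most the local depth, which is at most the tangent depth.

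When $\Theta$ is compact, we can be more demanding and admit randomized competitors. For a probability $\mu$ on $\Theta$, put $F_z(\mu)=\int F_z\,d\mu$. We call

$$d_{\rm M}(\vartheta,P)=\inf_{\mu}P\{z:F_z(\mu)\ge F_z(\vartheta)\}$$

the mixed depth. Clearly $d_{\rm M}\le d_{\rm G}$. For convex criteria on a convex set, Jensen's inequality gives equality. The statistical meaning of mixed depth is the following.

PROPOSITION 2.1. *Let $\Theta$ be compact and let $P$ be a sample. Then $d_{\rm M}(\vartheta,P)$ is the smallest proportion of observations whose removal leaves $\vartheta$ a global minimizer of no convex combination of the remaining criteria.*

**2.3. *Analytic models.*** We call a model *analytic* if

- $\Theta$ is compact and subanalytic;
- $\mathsf Z$ is compact;
- $F$ is real analytic on a neighborhood of $\Theta\times\mathsf Z$.

Compact sets described by finitely many analytic equations and inequalities are subanalytic. Boxes, balls, spheres and Grassmannians are thus all allowed.

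Neither depth changes if $F_z$ is replaced by $\alpha(z)F_z+\beta(z)$ with $\alpha(z)>0$. The same holds for the set of minimizers of positively weighted sums. Our results on analytic models therefore extend to models obtained from them by such a replacement and a measurable recoding of the observations. This often accommodates unbounded data.

**2.4. *Examples.***

EXAMPLE 1 (Location). Let $\Theta=\mathsf Z$ be a closed ball in $\mathbb R^p$ and $F_z(\vartheta)=|\vartheta-z|^2$. Both depths equal the halfspace depth. The minimizers of weighted sums are the weighted means.

EXAMPLE 2 (Nonlinear regression). Let $z=(x,y)$ and $F_z(\vartheta)=|y-f(\vartheta,x)|^2$. Suppose that $\Theta$ is compact and subanalytic, $x$ ranges over a compact set, and $f$ is analytic near the product of these sets. The response $y\in\mathbb R^k$ is unrestricted. With $(s_0,s)=(1,y)/|(1,y)|$, we have

$$F_z(\vartheta)=|(1,y)|\,\big(s_0|f(\vartheta,x)|^2-2s^{\rm T}f(\vartheta,x)\big)+|y|^2 .$$

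Since $(s_0,s)$ lies on a sphere, this is a recoding of an analytic model. It covers sums of exponentials, frequency estimation, and networks of any fixed architecture with logistic or hyperbolic tangent units, with parameters in a box.

EXAMPLE 3 (Likelihood). Take the negative log-likelihood of a normal mixture with a fixed number of components. Let the data and the means lie in boxes, and the eigenvalues of the covariance matrices in a compact subinterval of $(0,\infty)$. The model is analytic.

EXAMPLE 4 (Orthogonal regression). Here $\mathsf Z=\mathbb R^p$, a fit is a hyperplane $\vartheta=(s,\beta)\in\mathbb R\times\mathbb S^{p-1}$, and $F_z(\vartheta)=(\beta^{\rm T}z-s)^2$. Neither space is compact.

## 3. Existence of deep points.

**3.1. *The general theorems.*** The main result is a partition theorem.

THEOREM 3.1. *For every analytic model there is $c>0$ with the following property. For every $n$ and all $z_1,\dots,z_n\in\mathsf Z$, there are*

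- *a fit $\dot\vartheta\in\Theta$,*
- *pairwise disjoint nonempty sets $I_1,\dots,I_r\subseteq\{1,\dots,n\}$, with $r\ge cn$ and each of cardinality at most $1/c$,*
- *weights $\lambda_i>0$,*

*such that, for every $k=1,\dots,r$,*

$$\sum_{i\in I_k}\lambda_iF_{z_i}(\dot\vartheta)=\min_{\vartheta\in\Theta}\sum_{i\in I_k}\lambda_iF_{z_i}(\vartheta).$$

In Example 1, the conclusion says that the convex hulls of the groups have a common point. This is Tverberg's theorem, apart from the value of the constant. In Example 2, it says that a linear number of disjoint subsamples have the same weighted nonlinear least squares estimate.

THEOREM 3.2. *In an analytic model, with the constant $c$ of Theorem 3.1, every probability $P$ on $\mathsf Z$ satisfies*

$$\max_{\vartheta\in\Theta}d_{\rm G}(\vartheta,P)\ \ge\ \max_{\vartheta\in\Theta}d_{\rm M}(\vartheta,P)\ \ge\ c .$$

*Both maxima are attained.*

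No general position, identifiability or nonsingularity of the information matrix is assumed. The proof gives neither a numerical value of $c$ nor an efficient algorithm.

**3.2. *Limits of the theorems.*** The minimizer of the sum of the criteria always has mixed depth at least $1/n$. In the following examples nothing better is possible, even for tangent depth.

PROPOSITION 3.3. *Let $\Theta$ be the circle. Call a sample of size $n$ shallow if every fit has global and tangent depth at most $1/n$.*

(i) *For each $n\ge2$, some analytic model with $\mathsf Z=\Theta$ has a shallow sample of size $n$.*

(ii) *There is a $C^\infty$ criterial function on the compact sample space $\Theta\times[0,1]$ with shallow samples of every size $n\ge2$.*

(iii) *There is a real-analytic criterial function on the sample space $\Theta\times[0,1)$ with shallow samples of every size $n\ge2$.*

*The statements about global depth remain true with the parameter space $[0,2\pi]$.*

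Thus $c$ must depend on more than the dimensions, and neither analyticity nor compactness of $\mathsf Z$ can simply be dropped. By the last assertion, the obstruction is not the topology of $\Theta$.

**3.3. *Orthogonal regression.*** In Example 4, up to a term free of $\vartheta$, the criteria are affine in $z$ and in the traceless part of $zz^{\rm T}$. The reduction to location therefore gives a fit of depth $2/(p(p+3))$. The true order is that of the reciprocal of the number of parameters. Put

$$\gamma_p=\frac{1-2^{-1/2}}{p+1}.$$

THEOREM 3.4. *In orthogonal regression, every probability $P$ on $\mathbb R^p$ has a hyperplane of maximal global depth, and*

$$\gamma_p\ \le\ \inf_P\max_\vartheta d_{\rm G}(\vartheta,P)\ \le\ \frac1{p+1}.$$

In particular, for any $n$ points there is a hyperplane such that no other hyperplane is strictly closer to more than $(1-\gamma_p)n$ of them. We do not determine the exact constant.

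## 4. Contamination and breakdown.

When some observations have been replaced, one may ask for a fit that is exactly optimal for some weighting of the untouched ones. This requirement is studied for convex criteria in fault-tolerant optimization; see Su and Vaidya (2021).

THEOREM 4.1. (i) *In an analytic model, there is a rule assigning a fit to each sample with the following property. If fewer than $cn$ of $n$ observations from $\mathsf Z$ are replaced by arbitrary points, inside or outside $\mathsf Z$, then the fit globally minimizes a positively weighted sum of the criteria of some untouched observations.*

(ii) *In the $C^\infty$ model of Proposition 3.3(ii), for no $n\ge2$ is there a rule whose fit has positive global depth for the original sample whenever at most one observation has been replaced.*

The existence theorems also supply the uniform lower bound needed in the bias argument of Mizera (2002, Theorem 4.1). Let $\upsilon(P,\tilde P)=\sup_A|P(A)-\tilde P(A)|$.

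THEOREM 4.2. *Let $(d,\gamma)$ be $(d_{\rm M},c)$ in an analytic model, or $(d_{\rm G},\gamma_p)$ in orthogonal regression. If $P,\tilde P$ are probabilities on $\mathsf Z$ with $\upsilon(P,\tilde P)\le\varepsilon$, then every maximizer of $d(\cdot,\tilde P)$ belongs to*

$$\{\vartheta:d(\vartheta,P)\ge\gamma-\varepsilon\}.$$

*In orthogonal regression this set is bounded for $\varepsilon<\gamma_p$. Thus the deepest hyperplane has total variation breakdown point at least $\gamma_p$ at every $P$.*

## 5. Mathematical details.

**5.1. *Elementary properties of depth.***

PROOF OF PROPOSITION 2.1. Let $I\neq\varnothing$ be the set of remaining indices. The vectors $(F_{z_i}(\mu)-F_{z_i}(\vartheta))_{i\in I}$ form a convex set as $\mu$ varies. By separation, this set misses the open negative orthant if and only if some probability vector $\lambda$ has a nonnegative inner product with all its elements. The latter means that $\vartheta$ minimizes $\sum_{i\in I}\lambda_iF_{z_i}$.

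So no such $\lambda$ exists exactly when, for some $\mu$, all indices with $F_{z_i}(\mu)\ge F_{z_i}(\vartheta)$ have been removed. This equivalence also holds for $I=\varnothing$. □

PROPOSITION 5.1. *If $\vartheta_\nu\to\vartheta$ and $P_\nu\to P$ weakly, then $\limsup d_{\rm G}(\vartheta_\nu,P_\nu)\le d_{\rm G}(\vartheta,P)$. For compact $\Theta$, the same holds for $d_{\rm M}$.*

PROOF. For a fixed competitor $\mu$, which is a point mass in the first case, the set $\{(\vartheta,z):F_z(\mu)\ge F_z(\vartheta)\}$ is closed. Apply the portmanteau theorem to the products of $P_\nu$ with the point masses at $\vartheta_\nu$, and then take the infimum over $\mu$. □

**5.2. *Division with parameters.*** We need a form of Weierstrass division that stays uniform when the divisor tends to zero identically.

LEMMA 5.2. *Let $\delta(\eta,\zeta)$ be holomorphic near $(0,\zeta_0)\in\mathbb C^d\times\mathbb C^k$, where $d\ge1$. Let $\mathsf D$ and $\mathsf W$ be sufficiently small closed polydiscs about $0$ and $\zeta_0$, and let $\|\cdot\|$ be the supremum norm on $\mathsf D$. There are a neighborhood $U\subseteq\mathsf D$ of $0$, a constant $K$ and finitely many charts. Each chart consists of*

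- *linear coordinates $\eta=(\eta',t)\in\mathbb C^{d-1}\times\mathbb C$,*
- *an integer $E\ge0$ and a compact subset $\Lambda$ of a complex coordinate space,*
- *functions $\rho_e(\eta',\lambda,\zeta')$, $0\le e<E$, holomorphic near $\{0\}\times\Lambda\times\mathsf W$.*

*For every $\zeta\in\mathsf W$ with $\delta(\cdot,\zeta)\not\equiv0$, one can choose a chart and $\lambda\in\Lambda$ so that, for every $\zeta'\in\mathsf W$,*

$$\delta(\eta,\zeta')=q(\eta)\,\delta(\eta,\zeta)+\sum_{e<E}\rho_e(\eta',\lambda,\zeta')\,t^e\qquad\text{on }U,\tag{1}$$

*where $q$ is holomorphic on $U$ and $|q|\le K\|\delta(\cdot,\zeta')\|/\|\delta(\cdot,\zeta)\|$.*

PROOF. Write $\delta=\sum_\alpha a_\alpha(\zeta)\eta^\alpha$. The ring of holomorphic germs at $\zeta_0$ is Noetherian, so the ideal generated by all $a_\alpha$ is generated by those with $|\alpha|\le m$, for some $m$.

In the ring of germs at $(0,\zeta_0)$, let $\mathfrak b$ be the ideal generated by the products $a_\alpha\eta^\beta$ with $|\alpha|\le m$ and $|\beta|=m+1$. The tail $\sum_{|\alpha|>m}a_\alpha\eta^\alpha$ lies in $\mathfrak b+(\eta)^l$ for every $l$. By Krull's intersection theorem it lies in $\mathfrak b$. Hence

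$$\delta(\eta,\zeta)=\sum_{|\alpha|\le m}a_\alpha(\zeta)h_\alpha(\eta,\zeta),\qquad h_\alpha=\eta^\alpha+O(|\eta|^{m+1}).$$

Take $\mathsf D$ and $\mathsf W$ so small that this identity holds, with holomorphic terms, near $\mathsf D\times\mathsf W$.

Let $\Lambda^*$ be the compact set of pairs $\lambda=(\zeta,b)$ with $\zeta\in\mathsf W$ and $\max_{|\alpha|\le m}|b_\alpha|=1$. Put $\varphi(\eta,\lambda)=\sum b_\alpha h_\alpha(\eta,\zeta)$. The $b_\alpha$ are Taylor coefficients of $\varphi(\cdot,\lambda)$, so this function is not identically zero for any $\lambda\in\Lambda^*$. If $\delta(\cdot,\zeta)\not\equiv0$, then $\sigma=\max_{|\alpha|\le m}|a_\alpha(\zeta)|$ is positive. With $\lambda=(\zeta,a(\zeta)/\sigma)$ and a constant $C$ independent of $\zeta$, we have

$$\delta(\cdot,\zeta)=\sigma\varphi(\cdot,\lambda),\qquad\|\delta(\cdot,\zeta)\|\le C\sigma.\tag{2}$$

Fix $\lambda_0\in\Lambda^*$. Choose coordinates in which $\varphi(0,t,\lambda_0)$ vanishes to a finite order $E\geq 0$ at $t=0$. By Weierstrass preparation, $\varphi=\chi\varpi$ near $(0,\lambda_0)$. Here $\chi$ has no zeros, $\varpi$ is a monic polynomial of degree $E$ in $t$ with coefficients holomorphic in $(\eta',\lambda)$, and $\varpi(0,t,\lambda_0)=t^E$.

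Choose a small $\varepsilon>0$, and then small closed polydiscs $U'$ about $0$ and $\Lambda$ about $\lambda_0$. We can arrange that $U'\times\{|t|\le\varepsilon\}\subseteq\mathsf D$, that $|\chi|$ is bounded away from zero on this set for $\lambda\in\Lambda$, and that so is $|\varpi|$ where $|t|=\varepsilon$.

For $f=\delta(\cdot,\zeta')$ and $|t|<\varepsilon$, Cauchy's formula gives $f=Q\varpi+R$, where

$$Q=\frac1{2\pi i}\oint_{|\tau|=\varepsilon}\frac{f(\eta',\tau)\,d\tau}{\varpi(\tau)(\tau-t)},\qquad R=\frac1{2\pi i}\oint_{|\tau|=\varepsilon}\frac{f(\eta',\tau)}{\varpi(\tau)}\,\frac{\varpi(\tau)-\varpi(t)}{\tau-t}\,d\tau .$$

The arguments $\eta',\lambda$ of $\varpi$ are suppressed. The remainder $R$ is a polynomial in $t$ of degree less than $E$, with coefficients $\rho_e$ holomorphic in $(\eta',\lambda,\zeta')$. For $|t|\le\varepsilon/2$, we have $|Q|\le C'\|f\|$. By (2), the function $q=Q/(\sigma\chi)$ satisfies (1) and the required bound.

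Finitely many of the sets $\Lambda$ cover $\Lambda^*$. Intersect the corresponding neighborhoods of $0$ and take the largest constant. □

**5.3. *Uniform generation.*** Consider a family of $\mathbb C^r$-valued maps, holomorphic on a common neighborhood of $0\in\mathbb C^d$. We call it *uniformly generated* if there are a neighborhood $U$ of $0$ and constants $N,K$ with the following property. Whenever $f_1,\dots,f_n$ are scalar multiples of members of the family, there is a set $J$ of at most $N$ indices such that

$$f_j=\sum_{l\in J}a_{jl}f_l\quad\text{on }U,\qquad j=1,\dots,n,$$

with holomorphic scalar functions $a_{jl}$ bounded by $K$. The generators must come from the given list, and the constants must not depend on the scalars. A finite union of uniformly generated families is uniformly generated.

PROPOSITION 5.3. *Let $\Omega$ be a compact subset of a complex coordinate space, and let $g$ be a $\mathbb C^r$-valued map holomorphic near $\{0\}\times\Omega$. Then $\{g(\cdot,\omega):\omega\in\Omega\}$ is uniformly generated.*

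PROOF. We use induction on $d$, for all $r$ and $\Omega$ simultaneously. For $d=0$ the $f_j$ are vectors. If their matrix has rank $s$, take the columns of an $s\times s$ minor of largest modulus. Cramer's rule gives coefficients bounded by $1$.

Let $d\ge1$. By compactness, it suffices to treat a small closed polydisc $\mathsf V$ about a given point of $\Omega$. For each set $I$ of $s\le r$ rows, put

$$\delta_I(\eta,\zeta)=\det\big(g_I(\eta,\zeta_1),\dots,g_I(\eta,\zeta_s)\big),\qquad\zeta\in\mathsf V^s,$$

where $g_I$ consists of the components in $I$. Choose $\mathsf D$ and $\mathsf V$ so that Lemma 5.2 applies to every $\delta_I$, with $\mathsf W=\mathsf V^s$.

Let $f_j=c_jg(\cdot,\omega_j)$ with $\omega_j\in\mathsf V$. We may assume that all $c_j\ne0$. Let $s$ be the largest order of a minor of $(f_1,\dots,f_n)$ that does not vanish identically. If $s=0$, take $J=\varnothing$. Otherwise, choose an $s\times s$ minor $\Delta$ with the largest norm $\|\Delta\|$. Let $I$ be its rows and $j_1,\dots,j_s$ its columns.

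Let $\Delta_{jk}$ be obtained from $\Delta$ by replacing its $k$th column by that of $f_j$. Then $\|\Delta_{jk}\|\le\|\Delta\|$. Since all larger minors vanish,

$$\Delta f_j=\sum_{k=1}^s\Delta_{jk}f_{j_k}.\tag{3}$$

Put $\pi=c_{j_1}\cdots c_{j_s}$ and $\zeta=(\omega_{j_1},\dots,\omega_{j_s})$. Let $\zeta^k(\omega)$ be $\zeta$ with its $k$th entry replaced by $\omega$. We have

$$\Delta=\pi\,\delta_I(\cdot,\zeta),\qquad\Delta_{jk}=\pi\,\frac{c_j}{c_{j_k}}\,\delta_I(\cdot,\zeta^k(\omega_j)).$$

Lemma 5.2 gives a chart and a value $\lambda$, the same for all $j$ and $k$, such that

$$\Delta_{jk}=q_{jk}\Delta+\pi\,\frac{c_j}{c_{j_k}}\sum_{e<E}\rho_e(\eta',\lambda,\zeta^k(\omega_j))\,t^e,\qquad|q_{jk}|\le K\frac{\|\Delta_{jk}\|}{\|\Delta\|}\le K .$$

Set $\tilde f_j=f_j-\sum_kq_{jk}f_{j_k}$. By (3),

$$\Delta\tilde f_j=\sum_{k,e}\Big[c_j\,\rho_e(\eta',\lambda,\zeta^k(\omega_j))\Big]\,\pi t^eg(\eta,\omega_{j_k}).\tag{4}$$

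Only the bracketed factors depend on $j$. As a vector indexed by $(k,e)$, they form a scalar multiple of a member of the family

$$\eta'\mapsto\big(\rho_e(\eta',\lambda,\zeta^k(\omega))\big)_{k,e},\qquad(\lambda,\zeta,\omega)\in\Lambda\times\mathsf V^s\times\mathsf V .$$

This family has $d-1$ variables, so it is uniformly generated by the induction hypothesis. We obtain a set $J'$ of bounded size and bounded holomorphic functions $b_{jl}(\eta')$ that express the $j$th vector through those with $l\in J'$. (If $E=0$, take $J'=\varnothing$.)

By (4), $\Delta\tilde f_j=\Delta\sum_{l\in J'}b_{jl}\tilde f_l$ on a connected neighborhood of $0$. Since $\Delta\not\equiv0$, we may cancel it. Thus

$$f_j=\sum_{l\in J'}b_{jl}f_l+\sum_{k=1}^s\Big(q_{jk}-\sum_{l\in J'}b_{jl}q_{lk}\Big)f_{j_k}.$$

There are finitely many row sets and charts, so the neighborhood and all bounds can be chosen independently of the list $f_1,\dots,f_n$. □

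We now fix an analytic model and simplify its parameter space. By the uniformization theorem [Bierstone and Milman (1988), Theorem 0.1], a compact subanalytic set is the image of a compact real-analytic manifold under an analytic map. Cover this manifold by finitely many closed coordinate cubes. Each cube is the image of a torus under the coordinatewise cosine.

Theorem 3.1 is unaffected by a surjective reparametrization. After adding idle coordinates if necessary, we may therefore assume through the proof of that theorem that **$\Theta$ is a finite disjoint union of tori $(\mathbb R/2\pi\mathbb Z)^p$, with $p\ge1$.** Derivatives are taken in the angular coordinates.

A *contrast* is a linear functional of the form

$$Lf=t\,\big(f(\vartheta')-f(\vartheta)\big)+\xi^{\rm T}\nabla f(\vartheta),\qquad\vartheta,\vartheta'\in\Theta,\ t\in\mathbb R,\ \xi\in\mathbb R^p.$$

It acts on vector-valued functions componentwise.

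PROPOSITION 5.4. *There are $N,K\ge1$, depending only on the model, with the following property. Let $f_j=w_jF_{z_j}$, where $z_j\in\mathsf Z$, $w_j\ge0$ and $j=1,\dots,n$. Then there are a set $J$ of at most $N$ indices and smooth real functions $a_{jl}$ on $\Theta^2$, bounded together with their first derivatives by $K$, such that*

$$Lf_j=\sum_{l\in J}a_{jl}(\vartheta',\vartheta)\,Lf_l\tag{5}$$

*for all $j$ and every contrast $L$ formed with $\vartheta',\vartheta$.*

PROOF. Consider the analytic map

$$(\vartheta',\vartheta,z)\mapsto\big(F_z(\vartheta')-F_z(\vartheta),\nabla F_z(\vartheta)\big)\in\mathbb R^{p+1}.$$

Apply Proposition 5.3 to its holomorphic extension at each point of $\Theta^2$, with $\Omega=\mathsf Z$. On real points, take the real parts of the coefficients. On a smaller neighborhood, Cauchy's estimates bound their derivatives.

Cover $\Theta^2$ by finitely many of these neighborhoods, take the union of the sets $J$, and patch the coefficients by a fixed smooth partition of unity. The inner product of the resulting identity with $(t,\xi)$ is (5). □

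**5.4. *Balancing.*** Let $V\subseteq\mathbb R^n$ and $S\ge1$. We call an index $j$ *light* for weights $w_1,\dots,w_n\ge0$ if

$$w_j|v_j|\le\frac Sn\sum_{i=1}^nw_i|v_i|\qquad\text{for all }v\in V.\tag{6}$$

PROPOSITION 5.5. *Suppose that no coordinate vanishes identically on $V$, and that every strictly positive $w$ has a light index. Then there is a nonzero $w\ge0$ for which all indices are light. At least $n/S$ of its entries are positive.*

PROOF. The case $n=1$ is trivial. For $n\ge2$, let $C_j$ be the set of points of the unit simplex for which $j$ is light. It is closed and contains the facet $w_j=0$, and the sets $C_j$ cover the simplex.

If they had no common point, then

$$w\mapsto\Big(\operatorname{dist}(w,C_j)\Big/\sum_i\operatorname{dist}(w,C_i)\Big)_{j}$$

would map the simplex continuously into its boundary, and each facet into itself. Its restriction to the boundary would be homotopic both to the identity and to a constant, which is impossible.

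For a common point $w$, choose $v\in V$ with $\sum w_i|v_i|>0$. Summing (6) over the support of $w$ gives the last assertion. □

**5.5. *Fits with large normal cones.*** Every weighted sum of criteria has a minimizer. We show that some single fit is the minimizer for a set of weights whose size is bounded below, within the subspace of weights for which that fit is stationary.

Let $e(\vartheta)=(\cos\vartheta_1,\sin\vartheta_1,\dots,\cos\vartheta_p,\sin\vartheta_p)$. Appending a small multiple of $e$ to a map makes it an immersion. We write $D$ for the Jacobian matrix.

PROPOSITION 5.6. *Given $N$, $M$ and $K_0$, there is $\kappa\in(0,1/2]$, depending only on these numbers and the model, with the following property.*

*Let $f$ be a vector of at most $N$ functions of the form $wF_z$, with $w\ge0$ and $z\in\mathsf Z$. Let $g:\Theta\to\mathbb R^m$ be smooth, with $1\le m\le M$. Suppose that*

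$$Dg=B_0\,Df,\qquad|Df(\vartheta)\xi|\le K_0|Dg(\vartheta)\xi|\quad\text{for all }\vartheta,\xi,\tag{7}$$

*where $B_0$ is a smooth matrix function whose entries and their first derivatives are bounded by $K_0$. Let $\varepsilon>0$ and $G=(g,\varepsilon e)$.*

*Then there are $\vartheta\in\Theta$ and $u\in[1,2]^{m+2p}$ such that $u$ is orthogonal to $T=\operatorname{range}DG(\vartheta)$ and*

$$u^{\rm T}\big(G(\vartheta')-G(\vartheta)\big)\ \ge\ \kappa\operatorname{dist}\big(G(\vartheta')-G(\vartheta),T\big)\qquad\text{for all }\vartheta'\in\Theta.\tag{8}$$

PROOF. The letter $C$ denotes constants that depend only on the model, $N$, $M$ and $K_0$. In particular, they do not depend on $\varepsilon$. Put $Q=[1,2]^{m+2p}$ and

$$\mathcal N_\vartheta=\{u\in Q:\vartheta\text{ minimizes }u^{\rm T}G\text{ over }\Theta\}.$$

These sets are compact and convex, and they cover $Q$. Since $\Theta$ has no boundary, $\mathcal N_\vartheta$ is orthogonal to the range of $DG(\vartheta)$.

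*Step 1: the volume of $Q$.* For a set $I$ of $p$ rows, let $\Theta_I$ be the set on which $|\det DG_I|$ is largest among the $p\times p$ minors. This minor is nonzero on $\Theta_I$, because $G$ is an immersion. Wherever it is nonzero, define

$$A=DG_{I^c}(DG_I)^{-1}.$$

By Cramer's rule, the entries of $A$ are bounded by $1$ on $\Theta_I$.

A vector $u$ is orthogonal to the range of $DG(\vartheta)$ exactly when $u_I=-A(\vartheta)^{\rm T}v$, where $v=u_{I^c}$. Let $\mathcal N_{\vartheta,I}\subseteq[1,2]^{m+p}$ be the projection of $\mathcal N_\vartheta$ on the coordinates in $I^c$. The cube $Q$ is covered by the images of the compact sets $\{(\vartheta,v):\vartheta\in\Theta_I,\ v\in\mathcal N_{\vartheta,I}\}$ under the maps $(\vartheta,v)\mapsto(-A(\vartheta)^{\rm T}v,v)$. The area formula gives

$$1\le\sum_I\int_{\Theta_I}\operatorname{vol}(\mathcal N_{\vartheta,I})\,\mathcal J_I(\vartheta)\,d\vartheta,\qquad\mathcal J_I(\vartheta)=\max_{v\in[1,2]^{m+p}}\big|\det D_\vartheta\big(A(\vartheta)^{\rm T}v\big)\big|.\tag{9}$$

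*Step 2: the curvature bound.* We claim that

$$\int_{\Theta_I}\mathcal J_I\,d\vartheta\le C.\tag{10}$$

Put $H=(f,\varepsilon e)$. By (7), $DG=B\,DH$, where $B$ is the block diagonal matrix formed from $B_0$ and the identity. Also $|DH\xi|\le C|DG\xi|$.

For a set $I'$ of $p$ rows, let $X$ be the part of $\Theta_I$ on which $|\det DH_{I'}|$ is largest among the $p\times p$ minors of $DH$. It suffices to bound the integral over $X$. Put $R=DH(DH_{I'})^{-1}$. Its entries are ratios of minors of $DH$ and are bounded by $1$ on $X$. On a neighborhood of $X$,

$$DG_I=B_IR\,DH_{I'},\qquad A=(B_{I^c}R)(B_IR)^{-1}.\tag{11}$$

On $X$ we have $|DH_{I'}\xi|\le C|DG\xi|\le C|DG_I\xi|$. Hence $(B_IR)^{-1}$ is bounded by $C$ there.

Let $\Psi$ be the list consisting of the angular coordinates $\vartheta_1,\dots,\vartheta_p\in[0,2\pi)$ and the entries of $R$. Differentiate the second identity in (11), using the bounds on $B$ and its derivatives. On $X$, the differential of each entry of $A$ is a linear combination of the differentials of the members of $\Psi$, with coefficients bounded by $C$. By the Cauchy–Binet formula,

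$$\mathcal J_I\le C\sum_\psi|\det D\psi|\quad\text{on }X,$$

where $\psi$ runs over the $p$-tuples from $\Psi$. Each $\psi$ maps $X$ into $[-1,2\pi]^p$. By the area formula again,

$$\int_X|\det D\psi|\,d\vartheta=\int_{[-1,2\pi]^p}\operatorname{card}\{\vartheta\in X:\psi(\vartheta)=y,\ \det D\psi(\vartheta)\ne0\}\,dy.\tag{12}$$

To bound the integrand, we use the following finiteness theorem [Gabrielov (1968); van den Dries (1986)]. Suppose that a set is defined by finitely many equations and inequalities, polynomial in the coordinates and in analytic functions restricted to compact boxes. Then its fibers under a coordinate projection have a uniformly bounded number of connected components.

The points counted in (12) are isolated solutions of $\psi(\vartheta)=y$, $\det DH_{I'}(\vartheta)\ne0$. After clearing denominators, these conditions are polynomial in $\vartheta$, $y$, $\varepsilon$, the at most $N$ weights, the entries of $De(\vartheta)$, and the gradients $\nabla F_z(\vartheta)$ at the at most $N$ observations entering $f$. The set $\mathsf Z$ is covered by finitely many compact boxes near which $F$ is analytic. Regard $y$, $\varepsilon$, the weights and the observations as parameters. The theorem then bounds the integrand in (12) by $C$, and (10) follows.

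*Step 3: an inscribed ball.* By (9) and (10), there are $I$ and $\vartheta\in\Theta_I$ with $\operatorname{vol}(\mathcal N_{\vartheta,I})\ge1/C$. The volume of a convex body is at most its inradius times its surface area. A convex body in a unit cube of dimension $m+p$ has surface area at most $2(m+p)$. Hence $\mathcal N_{\vartheta,I}$ contains a closed ball of some radius $\kappa\in(0,1/2]$ that depends only on the permitted quantities.

Let $u\in\mathcal N_\vartheta$ be the point above its center. Projection does not increase distances and is injective on $T^\perp$. Therefore every point of $T^\perp$ within distance $\kappa$ of $u$ belongs to $\mathcal N_\vartheta$.

Let $h$ be the component of $G(\vartheta')-G(\vartheta)$ in $T^\perp$. If $h=0$, then (8) is trivial. Otherwise $u-\kappa h/|h|\in\mathcal N_\vartheta$, which gives $u^{\rm T}h\ge\kappa|h|$. This is (8). □

**5.6. *Proofs of the general theorems.***

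PROOF OF THEOREM 3.1. Let $N,K$ be as in Proposition 5.4 and put $S=2NK$. Denote the original sample size by $n_0$.

If at least half of the criteria are constant on $\Theta$, take the corresponding singletons as groups, and any fit. Otherwise discard the constant criteria, and let $n\ge n_0/2$ be the number of those remaining.

*Step 1: rescaling.* Let $V$ be the set of vectors $(LF_{z_j})_{j\le n}$, with $L$ running over all contrasts. No coordinate vanishes identically on $V$. We check that every strictly positive $w$ has a light index. This is trivial for $n\le N$, so let $n>N$ and $k=\lfloor(n-1)/N\rfloor$. Then $k\ge n/(2N)$.

Apply Proposition 5.4 to the functions $w_jF_{z_j}$, remove the resulting set $J_1$, apply it to the rest, and continue for $k$ rounds. The sets $J_1,\dots,J_k$ are disjoint, and some index $j$ belongs to none of them. By (5),

$$w_j|v_j|\le K\sum_{l\in J_i}w_l|v_l|\qquad\text{for all }v\in V\text{ and }i\le k.$$

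Summing over $i$ shows that $j$ is light.

Take the weights given by Proposition 5.5, and discard the observations of weight zero. Denote the number of those remaining again by $n$, so that $n\ge n_0/(2S)$. Put $f_j=w_jF_{z_j}$ and $\|L\|=\max_j|Lf_j|$. Since decreasing $n$ only weakens (6), every contrast satisfies

$$\|L\|\le\frac Sn\sum_{j=1}^n|Lf_j|.\tag{13}$$

*Step 2: coarse classes.* Apply Proposition 5.4 to $f_1,\dots,f_n$, obtaining $J$ and $a_{jl}$. The coefficient vectors $(a_{jl})_{l\in J}$ are uniformly bounded and uniformly Lipschitz on $\Theta^2$. By the Arzelà–Ascoli theorem and (5), for each $\epsilon>0$ there is a number $M(\epsilon)$, depending otherwise only on the model, with the following property. The indices can be split into at most $M(\epsilon)$ classes so that

$$|Lf_j-Lf_{j'}|\le\epsilon\|L\|\tag{14}$$

for all contrasts $L$ and all $j,j'$ in the same class.

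Use this with $\epsilon_0=1/(4S)$, and put $M_0=M(\epsilon_0)$. Let $\mathcal C_1,\dots,\mathcal C_m$ be the classes with at least $\epsilon_0n/M_0$ elements. The other classes together contain at most $\epsilon_0n$ indices, so $m\ge1$. Let $g_a$ be the average of the $f_j$ over $\mathcal C_a$, and let $g=(g_1,\dots,g_m)$. By (13) and (14),

$$\|L\|\le S\Big(\max_a|Lg_a|+2\epsilon_0\|L\|\Big),$$

and therefore

$$\|L\|\le2S\,|Lg|\qquad\text{for every contrast }L.\tag{15}$$

The pair $f=(f_l)_{l\in J}$ and $g$ satisfies (7) with $K_0=\max(2K,2S\sqrt N)$. Indeed, the entries of $B_0(\vartheta)$ are the class averages of $a_{jl}(\vartheta,\vartheta)$, and the inequality follows from (15). Let $\kappa$ be the constant of Proposition 5.6 for $N$, $M_0$ and $K_0$. It depends only on the model. Put

$$\delta=\frac{\kappa}{6\sqrt{M_0+2p}},\qquad\epsilon_1=\frac{\delta}{4S\sqrt{M_0}},\qquad M_1=M(\epsilon_1).$$

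*Step 3: the groups.* Split each $\mathcal C_a$ into at most $M_1$ subclasses that satisfy (14) with $\epsilon_1$. Retain those containing at least the proportion $\epsilon_1/M_1$ of $\mathcal C_a$. They cover at least the proportion $1-\epsilon_1$ of $\mathcal C_a$.

Let $r$ be the smallest size of a retained subclass. Form $r$ disjoint groups, each containing exactly one index from every retained subclass. Each group has at most $M_0M_1$ elements, and

$$r\ge\frac{\epsilon_0\epsilon_1}{M_0M_1}\,n\ge c\,n_0,\qquad c=\frac{\epsilon_0\epsilon_1}{2SM_0M_1}.$$

Fix a group, and let $j(\mathcal B)$ be its element in the retained subclass $\mathcal B$. Put

$$\tilde g_a=\sum_{\text{retained }\mathcal B\subseteq\mathcal C_a}\frac{\operatorname{card}\mathcal B}{\operatorname{card}\mathcal C_a}\,f_{j(\mathcal B)}.$$

Replacing functions by their representatives changes $Lg_a$ by at most $\epsilon_1\|L\|$, and so does omitting the small subclasses. Hence $|L\tilde g_a-Lg_a|\le2\epsilon_1\|L\|$. By (15),

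$$|L\tilde g-Lg|\le\delta|Lg|\qquad\text{for every contrast }L.\tag{16}$$

*Step 4: a common minimizer.* Let $\varepsilon>0$ and $G=(g,\varepsilon e)$. Take $\vartheta_\varepsilon$, $u$ and $T$ from Proposition 5.6. They do not depend on the group. For the fixed group, put $\tilde G=(\tilde g,\varepsilon e)$. Inequality (16) holds also for $\tilde G$ and $G$.

Let $\tilde T$ be the range of $D\tilde G(\vartheta_\varepsilon)$, and let $\tilde u$ be the orthogonal projection of $u$ on $\tilde T^\perp$. For $\tilde\tau=D\tilde G(\vartheta_\varepsilon)\xi$ and $\tau=DG(\vartheta_\varepsilon)\xi$, we have $u^{\rm T}\tau=0$ and $|\tilde\tau-\tau|\le\delta|\tau|\le2\delta|\tilde\tau|$. Thus $|u^{\rm T}\tilde\tau|\le2\delta|u||\tilde\tau|$ on $\tilde T$. Since $\delta|u|\le\kappa/3$, it follows that

$$|\tilde u-u|\le2\delta|u|\le\tfrac23\kappa\le\tfrac13.\tag{17}$$

In particular, all entries of $\tilde u$ lie in $[2/3,7/3]$.

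Given $\vartheta'\in\Theta$, choose $\xi$ so that the contrast

$$L\phi=\phi(\vartheta')-\phi(\vartheta_\varepsilon)-\xi^{\rm T}\nabla\phi(\vartheta_\varepsilon)$$

makes $LG$ orthogonal to $T$. Then (8) reads $u^{\rm T}LG\ge\kappa|LG|$. Using $\tilde u\perp\tilde T$, $|\tilde u|\le|u|$, (16) and (17), we obtain

$$\begin{aligned}\tilde u^{\rm T}\big(\tilde G(\vartheta')-\tilde G(\vartheta_\varepsilon)\big)&=\tilde u^{\rm T}L\tilde G\\&\ge u^{\rm T}LG-|\tilde u-u|\,|LG|-|\tilde u|\,|L\tilde G-LG|\\&\ge(\kappa-3\delta|u|)\,|LG|\ \ge\ 0.\end{aligned}$$

So $\vartheta_\varepsilon$ is a global minimizer of $\tilde u^{\rm T}\tilde G$, for each group with its own $\tilde u$.

The groups and their functions $\tilde g$ do not depend on $\varepsilon$. Let $\varepsilon\to0$ along a sequence for which $\vartheta_\varepsilon$ converges to some $\dot\vartheta$ and the vector $\tilde u$ of each of the $r$ groups converges. In the limit, $\dot\vartheta$ minimizes $\sum_{a\le m}\tilde u_a\tilde g_a$ for every group, with all $\tilde u_a\ge2/3$. This sum is a combination of the criteria of the group with strictly positive coefficients.

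Finally, $c\le1/2$ and $M_0M_1\le1/c$, so the same $c$ serves in all cases. □

PROOF OF THEOREM 3.2. For a sample, take $\dot\vartheta$ and the groups from Theorem 3.1. For every probability $\mu$ on $\Theta$ and every $k$,

$$\sum_{i\in I_k}\lambda_i\big(F_{z_i}(\mu)-F_{z_i}(\dot\vartheta)\big)\ge0 .$$

Each group therefore contains an index with $F_{z_i}(\mu)\ge F_{z_i}(\dot\vartheta)$, and the mixed depth of $\dot\vartheta$ is at least $r/n\ge c$.

Any $P$ is a weak limit of empirical distributions. A subsequence of the corresponding fits converges, and Proposition 5.1 gives the bound for $P$. The same proposition shows that both maxima are attained. □

**5.7. *The counterexamples.***

PROOF OF PROPOSITION 3.3. For $0\le\rho<1$, put

$$\psi_\rho(t)=2\sum_{k\ge1}\frac{\rho^k\sin kt}{k},\qquad\text{so that}\qquad\psi_\rho'(t)=\frac{1-\rho^2}{1-2\rho\cos t+\rho^2}-1 .$$

For $\rho>0$, the derivative is nonnegative exactly when $\cos t\ge\rho$. Choose $\rho\in(\cos(\pi/n),1)$. The set where $\psi_\rho'\ge0$ is then an arc shorter than $2\pi/n$.

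Let $s_i=2\pi i/n$. At any $\vartheta$, all but at most one of the functions $\psi_\rho(\cdot-s_i)$ have a negative derivative. A small increase of $\vartheta$ improves all of these. Both the tangent and the global depth are thus at most $1/n$.

For (i), take $F_s(\vartheta)=\psi_\rho(\vartheta-s)$ with this $\rho$. For (iii), regard $\rho$ as a part of the observation. For (ii), take

$$F_{(s,\rho)}(\vartheta)=e^{-1/(1-\rho)}\psi_\rho(\vartheta-s)\quad\text{for }\rho<1,\qquad F_{(s,1)}=0.$$

Each derivative of $\psi_\rho(t)$ in $(t,\rho)$ is bounded by a constant times a power of $1/(1-\rho)$, so this function is $C^\infty$.

Parametrizing the circle by $[0,2\pi]$ leaves the set of competitors unchanged, and hence also the global depth. □

**5.8. *Orthogonal regression.***

PROOF OF THEOREM 3.4. Identify a hyperplane with an affine function $g$ satisfying $|\nabla g|=1$, determined up to sign. The distance from $z$ to the hyperplane is $|g(z)|$.

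*The lower bound for samples.* Let $V$ be the space of vectors $(g(z_j))_{j\le n}$, with $g$ running over all affine functions. Its dimension is at most $p+1$.

For strictly positive $w$, give $V$ the norm $\|v\|=\sum w_j|v_j|$, and choose an Auerbach basis $v^{(k)}$. These are unit vectors such that every $v$ has coefficients of modulus at most $\|v\|$ in this basis. Hence

$$w_j|v_j|\le\|v\|\sum_kw_j|v_j^{(k)}|,$$

and the factors multiplying $\|v\|$ sum over $j$ to at most $p+1$. So some index is light, with $S=p+1$.

Take $w$ from Proposition 5.5, and now write $\|a\|=\sum w_j|a(z_j)|$ for affine $a$. Let $g$ minimize this seminorm subject to $|\nabla g|=1$. A minimizer exists because $w\ne0$ makes the seminorm coercive in the intercept. With $m=\|g\|$, homogeneity gives $\|a\|\ge m|\nabla a|$ for every affine $a$.

Let $g'$ be a competitor, with its sign chosen so that $\nabla g^{\rm T}\nabla g'\ge0$. Put

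$$a=g'-g,\qquad b=g'+g,\qquad A=\{j:|g'(z_j)|\ge|g(z_j)|\}.$$

Then $|\nabla a|\le|\nabla b|$ and $|\nabla a|^2+|\nabla b|^2=4$. For $0\le x\le y$, convexity in $x$ gives $\sqrt{x^2+y^2}\le y+(\sqrt2-1)x$. Consequently,

$$2m\le\|b\|+(\sqrt2-1)\|a\|.\tag{18}$$

On the other hand, $|a|+|b|=2\max(|g|,|g'|)$. This equals $2|g|$ at the points outside $A$, and is at most $2|g|+2|a|$ at those in $A$. Put $\delta=(p+1)\operatorname{card}A/n$. By (6),

$$\|a\|+\|b\|\le2m+2\delta\|a\|.\tag{19}$$

Together, (18) and (19) give $\|a\|\le(\sqrt2-1+2\delta)\|a\|$.

If $\|a\|>0$, then $\delta\ge1-2^{-1/2}$. If $\|a\|=0$, then $A$ contains the support of $w$, and $\delta\ge1$. In either case $\operatorname{card}A\ge\gamma_pn$.

*General distributions.* Suppose that the ball $|z|\le\rho$ has probability greater than $1-\gamma$. A hyperplane with $|s|>2\rho$ is beaten throughout this ball by any hyperplane through the origin, so its depth is less than $\gamma$. Thus the fits of depth at least $\gamma>0$ form a bounded set, uniformly over any tight family of probabilities.

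Approximate $P$ weakly by empirical distributions, and apply Proposition 5.1 to a convergent subsequence of their deep fits. This gives a fit of depth at least $\gamma_p$. Upper semicontinuity and boundedness also give a deepest fit.

*The upper bound.* Let $P_\varepsilon$ be the law of $z_\varepsilon(t)=(t,t^2,\dots,t^{p-1},\varepsilon t^p)$, with $t$ uniform on $[0,1]$. Suppose that, for some $\eta>0$ and along a sequence $\varepsilon\to0$, there are hyperplanes $(s_\varepsilon,\beta_\varepsilon)$ of depth at least $1/(p+1)+\eta$. We may assume that they converge to some $(s,\beta)$, by the boundedness just proved.

The limit must be the hyperplane $z_p=0$. Otherwise $|\beta^{\rm T}z_0(t)-s|>0$ for all but finitely many $t$, and the competitor $z_p=0$ would win with probability tending to one.

So the hyperplanes are eventually graphs $z_p=b_0+\sum_{0<k<p}b_kz_k$, with $b\to0$. Write

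$$h_b(t)=\sum_{k=0}^{p-1}b_kt^k,\qquad r(t)=\varepsilon t^p-h_b(t),\qquad\omega(b)=1+\sum_{0<k<p}b_k^2 .$$

The squared distance from $z_\varepsilon(t)$ to the graph is $r(t)^2/\omega(b)$.

The nonzero polynomial $r$ changes sign at most $p$ times in $(0,1)$. If it does so $p$ times, reversing its sign on the shortest of the $p+1$ resulting intervals leaves at most $p-1$ changes. In every case, therefore, there is a unit vector $a\in\mathbb R^p$ such that $h_ar>0$ outside a set of measure at most $1/(p+1)$.

At a point where $h_ar>0$, the derivative of $(r-\tau h_a)^2/\omega(b+\tau a)$ at $\tau=0$ is negative whenever $|h_a|>|r||b|$. Now $|b|\sup_{[0,1]}|r|\to0$. Also, by compactness, the measure of $\{t\in[0,1]:|h_a(t)|\le x\}$ tends to zero as $x\to0$, uniformly over unit vectors $a$. Hence the derivative is negative outside a set of measure at most $1/(p+1)+o(1)$.

By Fatou's lemma, the competitors $b+\tau a$ with $\tau\downarrow0$ show that the depth is at most $1/(p+1)+o(1)$. This is a contradiction. □

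**5.9. *Contamination.***

PROOF OF THEOREM 4.1. For (i), replace the observed points outside $\mathsf Z$ by a fixed point of $\mathsf Z$, and return a fit given by Theorem 3.1. There are at least $cn$ disjoint groups, so one of them consists entirely of untouched observations.

For (ii), apply the rule to the shallow sample constructed in Section 5.7. At the returned fit, all criteria except possibly one have a negative derivative. The original sample may have been this one, with the exceptional observation replaced by a copy of another. For that sample, the returned fit has global depth zero. □

PROOF OF THEOREM 4.2. Both depths are infima of probabilities of events that do not depend on $P$. Thus $|d(\vartheta,P)-d(\vartheta,\tilde P)|\le\varepsilon$ for all $\vartheta$. A maximizer for $\tilde P$ has $d(\vartheta,\tilde P)\ge\gamma$, by Theorem 3.2 or 3.4, and the inclusion follows. The boundedness of the level sets in orthogonal regression was established in Section 5.8. □
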